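# The Exact Approximability of Cost Minimization in Restless Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Witter and Hellerstein introduced the problem of controlling a Restless Multi-Armed Bandit (RMAB) at minimum cost while earning reward $R$ in every step. They proved that it is PSPACE-hard to approximate and proposed heuristics. We determine exactly what can be guaranteed in polynomial time when rewards are non-negative and the success probability of a step is taken over all the randomness of the run. For every RMAB and finite horizon, one linear program yields a policy that costs no more than the optimum and, in each step, earns $\theta R$ with probability at least $1-e^{\theta-1}$, for all $\theta\in(0,1)$ at once. Any larger probability at any single $\theta$ is NP-hard to achieve, whatever the cost. Both statements extend to an arbitrary target distribution for the reward. When the threshold must be met in full, the best probability is $\Pr(\mathrm{Poisson}(R)\ge R)\ge 1/2$ for binary rewards and $(1+o(1))\ln B/B$ for integer rewards up to $B$. The analysis rests on a sharp lower-tail inequality for sums of independent random variables.

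## 1 Introduction

An RMAB consists of many small Markov Decision Processes (MDPs), called arms, that are tied together by a constraint in each time step. Classically, the constraint is a budget and the objective is reward. Witter and Hellerstein [WH24] observed that applications in conservation, energy and healthcare often call for the reverse: a reward threshold must be reached, and cost is to be minimized.

A budget can always be respected by doing nothing, but reaching a threshold may require preparing many arms in a coordinated way. Accordingly, [WH24] proved that a bi-criteria version of their problem is PSPACE-hard, and showed that the Whittle index heuristic can be as bad as possible. This leaves open whether any efficient algorithm has a guarantee on general instances. Such an algorithm could compromise in three ways.

**Cost.** It may spend $\alpha$ times the optimum.

**Threshold.** It may aim for $\theta R$ instead of $R$.

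**Success Probability.** It may reach its aim in each step only with probability $\rho$.

We find the entire trade-off. Extra cost is of no help in the worst case, and the achievable pairs $(\theta,\rho)$ are exactly those with
$$\theta+\ln\frac1{1-\rho}\le 1 .$$

Here the probability covers transitions and the policy's coins as well as rewards. In [WH24] it covers rewards only. Section 3 shows that under that stricter reading the problem stays hard for all $\alpha$ and all $\theta,\rho>0$.

### 1.1 Our Contributions

The first contribution is an algorithm that attains the curve above with $\alpha=1$. It needs no indexability, monotonicity or mixing, and no bound on the size of rewards. It can also compete with policies that are themselves allowed to fail, or that must dominate any given reward distribution. Its analysis uses a sharp inequality: if independent variables in $[0,1]$ have total mean $1$, then the shortfall of their sum below $1$ is stochastically dominated by a standard exponential variable.

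The second contribution is a matching hardness result for every target distribution and every reward level. It is NP-hard to tell whether arms can realize a given joint distribution of rewards or can do essentially no better than the product of its marginals.

The third contribution concerns $\theta=1$, the bi-criteria setting of [WH24]. For bounded integer rewards, a stronger linear program attains the best possible success probability. We compute this probability exactly for binary rewards and asymptotically for large reward ranges.

Finally, we treat the infinite horizon. The guarantee holds for all time, with arbitrarily small loss, if the arms mix. For general arms, no constant success probability can be guaranteed for all time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 1.2 Related Work

**Guarantees for Restless Bandits.** The maximization problem [Whi88] is PSPACE-hard [PT99]. Guarantees are known in the limit of many arms [WW90] and for structured arms [GMS10]. Linear relaxations that decouple the arms are standard [AM08], and running their solutions independently has been analyzed with Hoeffding's inequality [dNWdWS17]. Such concentration bounds are useful when each arm contributes little, which we do not assume. We know of no earlier approximation guarantee for the general minimization problem.

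**Truncated Rewards.** Truncation is a familiar tool in covering problems [CFLP00, ENS17, JLLS20], and it underlies one of the heuristics in [WH24]. Our results show that, once combined with planning over time, it gives the best guarantee possible.

**Correlation Gaps and Coverage.** The $1-1/e$ correlation gap [ADSY12] and the decoupling inequality of [MS14] compare expectations under dependent and independent inputs. With Markov's inequality, the former gives success probability $1-1/(e(1-\theta))$, which is vacuous for $\theta\ge1-1/e$. The closest algorithmic results are the tight ratios for maximum coverage [Fei98] and concave coverage [BFGG20, BFF21]. Our reduction adapts their partition systems to arbitrary joint distributions. The analyses of their algorithms rely on concavity, which a threshold lacks.

**Small Deviations.** Feige [Fei06] bounded the probability that an independent sum exceeds its mean by $\delta$. Sharp forms, including Samuels' conjecture, were proved recently [FHW+26, NW26, Lin26]. Applied to the complements of our variables, Feige's inequality gives at best $\delta/(1+\delta)$, even with its sharp constant. We need the larger value $1-e^{-\delta}$. Our proof borrows Feige's device of merging variables and reducing their supports.

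## 2 RMAB Definition and Notation

There are $n$ arms. Arm $i$ has a finite state space, an initial state, actions $\{0,1\}$, transition probabilities $\tau_i(s'\mid s,a)$, and costs $c_i(0)=0$ and $c_i(1)\ge0$. Its reward $r_i(s,a)$ is a non-negative random variable with finite support. Given the current states and actions, the arms draw their rewards and next states independently of each other and of the past. All data are rational and listed explicitly.

A policy may be randomized and may use the history of all arms. We write $W_t$ for its total reward in step $t$. For a discount factor $\beta\in(0,1)$, its cost is
$$\mathbb E\Big[\sum_{t\ge1}\beta^{t-1}\sum_{i}c_i\big(a_i^{(t)}\big)\Big].$$
Until Section 7, reward is required only up to a horizon $T$, given in unary.

We write $W\succeq Y$ if $\Pr(W\ge x)\ge\Pr(Y\ge x)$ for all $x$. For a non-negative random vector $X$, let $\|X\|_1$ be the sum of its coordinates. Let $X^*$ be a vector with the same marginals as $X$ and independent coordinates.

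## 3 The Minimization Problem

**Problem 1 (Minimization).** Given $R>0$ and $\rho_0\in(0,1]$, call a policy *feasible* if $\Pr(W_t\ge R)\ge\rho_0$ for all $t\le T$. Let $\mathrm{OPT}$ be the infimum of the costs of feasible policies.

The case $\rho_0=1$ is the exact problem of [WH24] up to time $T$. In particular, $\mathrm{OPT}$ is at most the optimum of their infinite-horizon problem.

**Problem 2 (Approximate Minimization).** Given an instance with a feasible policy, find an *$(\alpha,\theta,\rho)$-approximation*: a policy of cost at most $\alpha\cdot\mathrm{OPT}$ with $\Pr(W_t\ge\theta R)\ge\rho$ for all $t\le T$.

**Remark.** Suppose that only reward noise may cause a failure. With deterministic rewards, any $\theta,\rho>0$ then forces $W_t>0$ almost surely, and it is PSPACE-hard to decide whether this is possible. Indeed, take a quantified CNF formula with $v$ variables. In step $i$, arm $i$ stores its action if variable $i$ is existential, and a fair coin otherwise. In step $v+j$ it pays $1$ if its stored value satisfies clause $j$. One more arm pays $1$ in the first $v$ steps. Positive reward can be ensured in all these steps exactly when the formula is true.

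We call a probability $\rho$ *NP-hard at level $x$* if it is NP-hard to distinguish instances that have a feasible policy from instances where every policy, of any cost, has $\Pr(W_t\ge x)<\rho$ for some $t\le T$.

**Theorem 3.** *Fix a rational $\rho_0\in(0,1]$, and let $\rho^*(\theta)=\max\{0,\,1-e^{\theta-\rho_0}\}$.*

*(a) In polynomial time one can compute a single policy that is a $(1,\theta,\rho^*(\theta))$-approximation for every $\theta>0$.*

*(b) For every fixed $\theta>0$, every $\rho>\rho^*(\theta)$ is NP-hard at level $\theta R$, even for deterministic arms.*

Success probabilities can be estimated by simulation. So (b) rules out any better efficiently computed and executed policy, for every $\alpha$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

We prove a more general statement. A *target* is a non-negative random variable $Y$ with finitely many rational values and rational probabilities. Call a policy feasible for $Y$ if $W_t\succeq Y$ for all $t\le T$, and define $\mathrm{OPT}$ accordingly. The quantile function and the unnormalized Lorenz curve of $Y$ are
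$$Q(v)=\min\{y:\Pr(Y\le y)>v\},\qquad L(u)=\int_0^uQ(v)\,dv .$$
For $0<x<\mathbb EY$ there is a unique $u\in(0,1)$ with $L(u)=x$, and we set $\Phi_Y(x)=1-e^{u-1}$. For $x\ge \mathbb EY$ we set $\Phi_Y(x)=0$.

**Theorem 4.** *(a) Given an instance with a feasible policy for $Y$, one can compute in polynomial time a policy of cost at most $\mathrm{OPT}$ such that*
$$\Pr(W_t>x)\ge\Phi_Y(x)\qquad\text{for all }x>0\text{ and }t\le T.$$

*(b) For every fixed $Y$ and $x>0$, every $\rho>\Phi_Y(x)$ is NP-hard at level $x$, even for deterministic arms.*

Theorem 3 is the case where $Y$ equals $R$ with probability $\rho_0$ and $0$ otherwise, since then $L(u)=R\,(u-1+\rho_0)^+$. Sections 4 and 5 prove the two parts of Theorem 4.

## 4 Decoupling the Minimization Problem

Let the variable $\mu_{i,t}(s,a)\ge0$ represent the probability that arm $i$ is in state $s$ and takes action $a$ in step $t\le T$. The probabilities of every policy satisfy
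$$
\begin{aligned}
\sum_a\mu_{i,1}(s,a)&=\mathbb 1[s\text{ is the initial state of arm }i],\\
\sum_a\mu_{i,t+1}(s',a)&=\sum_{s,a}\mu_{i,t}(s,a)\,\tau_i(s'\mid s,a).
\end{aligned}\tag{1}
$$
The reward of arm $i$ in step $t$ then has the law
$$\nu_{i,t}(v)=\sum_{s,a}\mu_{i,t}(s,a)\Pr(r_i(s,a)=v).$$
Non-negative numbers satisfy $\sum_i\min(v_i,y)\ge\min(\sum_iv_i,y)$. Hence a feasible policy also satisfies
$$\sum_i\sum_v\nu_{i,t}(v)\min(v,y)\ \ge\ \mathbb E\min(Y,y)\tag{2}$$
for all $t\le T$ and all $y$ in the support of $Y$.

> **Algorithm 1: Independent Truncated Planning**
>
> **Input:** An RMAB, a target $Y$ and a horizon $T$.
>
> 1. Minimize $\sum_{i,t,s,a}\beta^{t-1}c_i(a)\mu_{i,t}(s,a)$ subject to (1) and (2).
> 2. In step $t\le T$, an arm $i$ in state $s$ takes action $a$ with probability proportional to $\mu_{i,t}(s,a)$, using its own coins. It is passive if both weights are zero.
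> 3. After step $T$, all arms are passive.

The program has polynomial size and value at most $\mathrm{OPT}$. By (1) and induction on $t$, the policy has state-action probabilities exactly $\mu$. Its cost is therefore the value of the program, and its rewards in step $t$ are independent with laws $\nu_{i,t}$.

The policy discards all coordination between arms. The next lemma measures what is lost.

**Lemma 5 (Shortfall Inequality).** *Let $0\le m\le1$. Let $X_1,\dots,X_n\in[0,1]$ be independent and finitely supported, with $\sum_i\mathbb EX_i\ge m$. Then for every real $x$,*
$$\Pr\Big(\sum_iX_i\le x\Big)\le e^{x-m}.$$

*Proof Outline.* We reduce to variables that take one nonzero value each. A variable whose value exceeds $x$ can be removed, and two variables whose values sum to at most $1$ can be merged. If neither move is possible, the event says that at most one variable is nonzero, and we bound its probability directly. Appendix A gives the full proof.

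*Proof of Theorem 4(a).* Let $0<x=L(u)<\mathbb EY$ and $y=Q(u)$. Then $y>0$, and
$$\mathbb E\min(Y,y)=\int_0^1\min(Q(v),y)\,dv=x+(1-u)y .$$
Truncate each reward in step $t$ at $y$ and divide it by $y$. The resulting variables are independent and lie in $[0,1]$. By (2), their total mean is at least $m=x/y+1-u$, and $m\le1$. Their sum is at most $W_t/y$, so Lemma 5 gives
$$\Pr(W_t\le x)\le e^{x/y-m}=e^{u-1}.\qquad\square$$

**Remark.** For a single threshold, dualizing (2) gives the decoupled problem of [WH24] with two changes. Rewards are truncated at $R$, and each step has its own multiplier.

## 5 Correlated vs Independent Arms

No efficient algorithm can recover the coordination that Algorithm 1 gives up.

**Theorem 6.** *Fix $x>0$, $\varepsilon>0$, and a non-negative random vector $X$ with finitely many rational values and rational probabilities. Given an RMAB and $T$, it is NP-hard to distinguish the following cases.*

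- *Yes: some policy has $W_t\succeq\|X\|_1$ for all $t\ge 1$.*
- *No: every policy has a step $t\le T$ with $\Pr(W_t\ge x)\le\Pr(\|X^*\|_1\ge x)+\varepsilon$.*

*This holds for deterministic arms whose rewards are $0$ or values of coordinates of $X$.*

*Proof Outline.* Each arm commits to a label for a vertex of a Label Cover instance. Each later step selects one arm per coordinate of $X$ and hashes their projected labels into the sample space of $X$. Equal labels produce a sample of $X$, while distinct labels produce a sample of $X^*$. Appendix B gives the full proof.

*Proof of Theorem 4(b).* Since $\rho>\Phi_Y(x)$, there is a rational $u\in(0,1)$ with $L(u)<x$ and $1-e^{u-1}<\rho$. Define a vector $X$ with $2k$ coordinates by drawing $V$ uniformly from $[0,1)$.

- If $V<u$, each of the first $k$ coordinates equals $Q(V)/k$.
- If $V\ge u$, one of the last $k$ coordinates, chosen uniformly, equals $Q(V)$.

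All other coordinates are zero. Thus $\|X\|_1=Q(V)$ has the law of $Y$.

In $X^*$, the sum of the first $k$ coordinates has mean $L(u)<x$ and variance $O(1/k)$. The last $k$ coordinates all vanish with probability at least $(1-(1-u)/k)^k$. Therefore
$$\limsup_{k\to\infty}\ \Pr(\|X^*\|_1\ge x)\le1-e^{u-1}<\rho .$$
Apply Theorem 6 with $k$ large and $\varepsilon$ small. $\square$

## 6 Meeting the Threshold Exactly

Let $\rho_0=1$. By Theorem 3, no constant success probability is achievable at $\theta=1$ for general rewards. The situation changes when rewards are small integers, as when they count healthy patients. For positive integers $B$ and $R$, define
$$\Gamma(B,R)=\inf\ \Pr(\|X^*\|_1\ge R).$$
The infimum is over all $k$ and all random $X\in\{0,\dots,B\}^k$ with $\|X\|_1=R$ almost surely. Allowing $\|X\|_1\ge R$ gives the same value, since coordinates can be lowered until the sum is $R$.

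**Theorem 7.** *Let $\rho_0=1$, and let all rewards lie in $\{0,\dots,B\}$.*

*(a) A $(1,1,\Gamma(B,R))$-approximation can be computed in time polynomial in the input size and $B$.*

*(b) For fixed $B$ and $R$, every $\rho>\Gamma(B,R)$ is NP-hard at level $R$.*

*(c) $\Gamma(1,R)=\Pr(\mathrm{Poisson}(R)\ge R)\ge1/2$.*

*(d) $\inf_R\Gamma(B,R)=(1+o(1))\dfrac{\ln B}{B}$ as $B\to\infty$.*

*Proof.* (a) Introduce variables $z_{i,t}(w,v)\ge0$ for integers $0\le w\le(i-1)B$ and $0\le v\le B$, and read them as zero outside this range. They represent the probability that, in step $t$, the first $i-1$ arms earn $w$ in total and arm $i$ earns $v$. In Algorithm 1, replace (2) by
$$
\begin{aligned}
\sum_wz_{i,t}(w,v)&=\nu_{i,t}(v),\\
\sum_vz_{i+1,t}(w,v)&=\sum_vz_{i,t}(w-v,v)&&\text{for }i<n,\\
z_{n,t}(w,v)&=0&&\text{if }w+v<R.
\end{aligned}
$$
Every feasible policy satisfies these constraints, so the cost is again at most $\mathrm{OPT}$.

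Given a solution and a step $t$, generate $X_1,\dots,X_n$ in order. When the current partial sum is $w$, draw $X_i=v$ with probability proportional to $z_{i,t}(w,v)$. By induction, $(\sum_{j<i}X_j,X_i)$ has law $z_{i,t}$. So $X$ has marginals $\nu_{i,t}$ and $\|X\|_1\ge R$. The reward $W_t$ of our policy has the law of $\|X^*\|_1$, which proves (a).

(b) By continuity, some $X$ in the definition of $\Gamma(B,R)$ has rational probabilities and $\Pr(\|X^*\|_1\ge R)<\rho$. Apply Theorem 6.

(c) Hoeffding [Hoe56, Theorem 4] proved that a sum $N$ of $k$ independent Bernoulli variables with total mean $R$ satisfies
$$\Pr(N\le c)\le\Pr(\mathrm{Bin}(k,R/k)\le c)$$
for integers $0\le c\le R-1$. Append zero coordinates to $X$ and let $k\to\infty$ to get the Poisson lower bound. The indicator vector of a uniform $R$-subset of $[k]$ attains it in the limit. Finally, the integer $R$ is a median of $\mathrm{Poisson}(R)$.

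Part (d) is proved in Appendix C. $\square$

## 7 The Infinite Horizon

Now require the reward constraint for all $t\ge1$. Call an arm *$\kappa$-mixing* if any two of its transition distributions $\tau_i(\cdot\mid s,a)$ are within total variation distance $1-\kappa$. Let $c_{\max}=\max_ic_i(1)$.

**Theorem 8.** *(a) Suppose all arms are $\kappa$-mixing and a feasible policy exists. In time polynomial in the input size, $1/\kappa$, $1/\varepsilon$ and $1/(1-\beta)$, one can compute a policy of cost at most $\mathrm{OPT}+\varepsilon c_{\max}$ such that*
$$\Pr(W_t\ge\theta R)\ge1-e^{\theta-\rho_0+\varepsilon}\qquad\text{for all }\theta>0\text{ and }t\ge1.$$

*(b) Fix $\rho>0$. Suppose a polynomial-time algorithm, given any RMAB in which $W_t\ge1$ can be ensured for all $t$, outputs an efficiently executable policy with $\Pr(W_t>0)\ge\rho$ for all $t$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

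For (a), each arm restarts its plan periodically, with its own random phase. For (b), periodic arms hide a satisfying assignment at an exponentially late time. The proofs are in Appendix D.

## 8 Conclusion

With non-negative rewards and a finite horizon, the polynomial-time approximability of RMAB minimization is exactly the loss incurred by making the arms independent. We computed this loss for every target distribution. Our guarantees hold for each step separately, and we make no claim about succeeding in all steps of one run. It remains open whether exceeding the curve of Theorem 3 is PSPACE-hard as well as NP-hard.

## A Proof of the Shortfall Inequality

**Claim 9.** *If $N$ is a sum of independent Bernoulli variables and $\lambda=\mathbb EN$, then $\lambda\Pr(N\le1)\le1$.*

*Proof.* Assume $\lambda>1$. We begin with the extremal argument of [Hoe56]. Fix $\lambda$ and the number of variables. Among the success probabilities $(p_i)$ that maximize $F=\Pr(N\le1)$, choose a vector with the fewest entries in $(0,1)$.

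If two such entries vary with their sum fixed, then $F$ is an affine function of $p_ip_j$. Its slope must be positive, since otherwise we could move the entries apart until one reaches $0$ or $1$. Maximality then forces $p_i=p_j$. Hence $N=h+\mathrm{Bin}(k,p)$ for integers $h,k\ge0$ and some $p\in(0,1)$.

If $h\ge2$, then $F=0$. If $h=1$, then $F=(1-p)^k\le e^{1-\lambda}\le1/\lambda$.

If $h=0$, then $\lambda=kp$ and $k\ge2$, and $F=(1-p)^{k-1}(1+\lambda-p)$. Put $w=\lambda+p$. The first five terms of the binomial series give
$$(1-p)^{-(k-1)}\ge1+(\lambda-p)+\lambda(\lambda-p)\Big(\frac12+\frac w6+\frac{w^2}{24}\Big).$$
Therefore
$$(1-p)^{-(k-1)}-\lambda(1+\lambda-p)\ \ge\ (1-p)-\frac{\lambda(\lambda-p)(2-w)(6+w)}{24}.$$
It suffices to show that the right side is non-negative. This is clear if $w\ge2$. Otherwise $1<\lambda<2$, so $2-w\le(2-\lambda)(1-p)$ and $6+w\le8$. The subtracted term is then at most $(1-p)\lambda^2(2-\lambda)/3\le\frac23(1-p)$. $\square$

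*Proof of Lemma 5.* By scaling the variables down, we may assume that their total mean equals $m$. We use induction on $n$. The case $n=0$ is trivial.

The probability in question is linear in the law of each $X_i$. Among laws on a given finite set with a given mean, the extreme points have at most two atoms. Replacing the variables one at a time, we may thus assume that each takes at most two values.

Next, subtract the smaller value of each $X_i$ from that variable, from $x$ and from $m$. This preserves the event, the difference $x-m$ and the condition $m\le1$. Now $X_i=d_iI_i$, where $d_i\in[0,1]$ and $I_i$ is Bernoulli with mean $p_i$. The bound is trivial unless $0\le x<m$. There are three cases.

*Case 1: some $d_i>x$.* The event requires $I_i=0$. By induction, its probability is at most
$$(1-p_i)\,e^{x-m+p_id_i}\le e^{x-m}.$$

*Case 2: $d_i+d_j\le1$ for some $i\ne j$.* Treat $X_i+X_j$ as a single variable in $[0,1]$ and apply the induction hypothesis.

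*Case 3: all $d_i\le x$, and any two of them sum to more than $1$.* Since $x<1$, the event is exactly $\sum_iI_i\le1$. Also $0<m\le x\lambda$, where $\lambda=\sum_ip_i$. By Claim 9 and $m\le1$, the probability is at most
$$\frac1\lambda\le\frac xm=1-\frac{m-x}{m}\le1-(m-x)\le e^{x-m}.\qquad\square$$

## B Proof of NP-hardness

A Label Cover instance is a bipartite multigraph $(U,V,E)$ with a map $f_e:\Sigma\to\Sigma'$ for each edge. A labeling assigns elements of $\Sigma$ to $U$ and elements of $\Sigma'$ to $V$. It satisfies $e=(u,v)$ if $f_e$ maps the label of $u$ to the label of $v$. We use the following standard result [ALM+98, Raz98, Fei98].

*For every $\eta>0$ there are finite alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most an $\eta$ fraction. This holds even when all vertices in $V$ have the same degree.*

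*Proof of Theorem 6.* Let $X$ have $k$ coordinates, and set $\eta=\varepsilon/k^2$. Since the probabilities of $X$ are rational, we can write $X=(g_1(\omega),\dots,g_k(\omega))$ with $\omega$ uniform in $\mathbb Z_q$ for some $q$.

**Construction.** A *test* consists of a vertex $v\in V$, a sequence of edges $e_j=(u_j,v)$ for $j\in[k]$ with repetition allowed, and a function $h:\Sigma'\to\mathbb Z_q$. Since $k$, $q$ and $\Sigma'$ are fixed, there are polynomially many tests. The first $K=|\Sigma|q$ steps form a warm-up. Each test then receives one step, and $T$ is the last of these steps.

There is an arm $(u,j)$ for each $u\in U$ and $j\in[k]$. Its state includes a clock that stops at $T+1$. During the warm-up, the arm counts its active steps modulo $K$. The final count encodes a pair $(\ell_{u,j},z_{u,j})\in\Sigma\times\mathbb Z_q$, which never changes afterwards.

In the step of a test, arm $(u_j,j)$ pays
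$$g_j\big(h(\sigma_j)+z_{u_j,j}\big),\qquad\text{where }\sigma_j=f_{e_j}(\ell_{u_j,j}).$$
This amount depends only on the arm's own state. In steps that are not tests, the arms $(u_0,j)$ of one fixed vertex $u_0$ pay $\max g_j$. All other rewards are zero. Costs play no role.

**Completeness.** Suppose a labeling satisfies every edge. The policy draws one uniform $z\in\mathbb Z_q$ and gives each arm $(u,j)$ the label of $u$ and the shift $z$. In any test, every $\sigma_j$ equals the label of $v$. All the functions $g_j$ are then evaluated at the same uniform point, so $W_t$ has the law of $\|X\|_1$. In the other steps, $W_t$ is at least the largest value of $\|X\|_1$.

**Soundness.** Suppose every labeling satisfies at most an $\eta$ fraction of the edges. Fix the pairs held by the arms, and draw a uniform test.

We claim that $\Pr(\sigma_i=\sigma_j)\le\eta$ for $i\ne j$. Label each $u$ by $\ell_{u,i}$. Label each $v$ by $f_e(\ell_{u',j})$ for a uniform edge $e=(u',v)$ at $v$. Since the vertices of $V$ have equal degrees, the expected fraction of satisfied edges is exactly $\Pr(\sigma_i=\sigma_j)$. This proves the claim.

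Hence $\sigma_1,\dots,\sigma_k$ are distinct with probability at least $1-\varepsilon$. Condition on any $v,e_1,\dots,e_k$ for which they are distinct. As $h$ is uniform, the points $h(\sigma_j)+z_{u_j,j}$ are independent and uniform, so the total reward has the law of $\|X^*\|_1$. The fraction of tests with reward at least $x$ is therefore at most $\Pr(\|X^*\|_1\ge x)+\varepsilon$.

Any policy induces a distribution on the pairs held after the warm-up. Averaging over this distribution shows that some test step has $\Pr(W_t\ge x)\le\Pr(\|X^*\|_1\ge x)+\varepsilon$. $\square$

## C Proof of the Bound for Integer Rewards

We prove Theorem 7(d). Write $\Lambda=\ln B$.

**Upper bound.** Take $R=B$ and $\delta=\Lambda/B$. Let $X$ have $B+1$ coordinates and equal $(B,0,\dots,0)$ with probability $\delta$ and $(0,1,\dots,1)$ otherwise. Then
$$\Pr(\|X^*\|_1\ge B)\le\delta+(1-\delta)^B\le\frac{\Lambda+1}{B}.$$

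**Lower bound.** Fix $\gamma\in(0,1/4)$, and let $B$ be large in terms of $\gamma$. Take any $X\in\{0,\dots,B\}^k$ with $\|X\|_1=R$, and define
$$Z_i=X_i^*-\mathbb EX_i,\qquad Z=\sum_iZ_i=\|X^*\|_1-R,$$
$$\varepsilon=\Pr(Z\ge0),\qquad A=\mathbb EZ^+=\mathbb EZ^-.$$
We may assume $\varepsilon\le\Lambda/B$. Claims 10 and 11 below give
$$(1-3\gamma)\Lambda<A\le(1+o(1))\,\varepsilon B,$$
uniformly in $X$ and $R$. Letting $\gamma\to0$ then finishes the proof.

**Claim 10.** $A\le(1+o(1))\,\varepsilon B$.

*Proof.* We use first-passage arguments in the style of Ottaviani and Hoffmann-Jørgensen. Suppose $y>0$ and $p\ge2\varepsilon$ satisfy
$$\Pr\Big(\sum_{i\in J}Z_i\ge-y\Big)\ge p\qquad\text{for all }J\subseteq[k].\tag{3}$$
Fix $a$, and consider the event that $Z_{a+1}+\dots+Z_b\ge y$ for some $b$. Given the first such $b$, the variables outside $\{a+1,\dots,b\}$ sum to at least $-y$ with probability at least $p$, and then $Z\ge0$. So the event has probability at most $\varepsilon/p$.

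Each $Z_i$ is at most $B$. When the partial sums first rise by at least $y$, they therefore rise by less than $y+B$. Thus $Z\ge y+j(y+B)$ requires $j+1$ successive rises, which by independence has probability at most $(\varepsilon/p)^{j+1}$. We integrate the tail of $Z$, using the bound $\varepsilon$ on $[0,B+2y]$, and obtain
$$A\le\varepsilon(B+2y)+2(B+y)(\varepsilon/p)^2.\tag{4}$$

Feige [Fei06, Theorem 1] proved that a sum of independent non-negative variables, each of mean at most $1$, is less than its mean plus $1$ with probability at least $1/13$. Applied to the variables $1-X_i^*/B$, this gives (3) with $(y,p)=(B,1/13)$. By (4), $A\le4\Lambda$ for large $B$.

Jensen's inequality gives $\mathbb E(\sum_{i\in J}Z_i)^-\le A\le4\Lambda$ for every $J$. By Markov's inequality, (3) therefore also holds with $(y,p)=(8\Lambda,1/2)$. A second application of (4) proves the claim. $\square$

**Claim 11.** $A>(1-3\gamma)\Lambda$.

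*Proof.* Suppose not. Let $m_i$ be the least integer with $\Pr(X_i\le m_i)>\gamma$, and put $q_i=\Pr(X_i<m_i)\le\gamma$. For $J\subseteq[k]$, write $q(J)=\sum_{i\in J}q_i$ and
$$S_J=\sum_{i\in J}\max(X_i^*,m_i)+\sum_{i\notin J}X_i^*.$$
The law of $X_i^*$ conditioned on $X_i^*\ge m_i$ dominates the law of $\max(X_i^*,m_i)$. Also $1-q_i\ge e^{-q_i/(1-\gamma)}$. So whenever $q(J)\le(1-2\gamma)\Lambda$,
$$\varepsilon\ \ge\ \Pr(S_J\ge R)\prod_{i\in J}(1-q_i)\ \ge\ B^{-(1-\gamma)}\Pr(S_J\ge R).$$
To contradict $\varepsilon\le\Lambda/B$, it suffices to find such a $J$ with $\Pr(S_J\ge R)=\Omega_\gamma(\Lambda^{-2})$.

*Case 1: $q([k])>(1-2\gamma)\Lambda$.* Choose $J$ with
$$(1-2\gamma)\Lambda-1\le q(J)\le(1-2\gamma)\Lambda.$$
Let $N$ count the indices $i\in J$ with $X_i^*<m_i$. By integrality, $S_J-R\ge Z+N$.

Put $b=(1-\frac52\gamma)\Lambda$. Markov's inequality gives $\Pr(Z\le-b)\le A/b\le1-\gamma/2$. Chebyshev's inequality gives $\Pr(N<b)=O_\gamma(1/\Lambda)$. Hence $\Pr(S_J\ge R)\ge\gamma/4$ for large $B$.

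*Case 2: $q([k])\le(1-2\gamma)\Lambda$.* Take $J=[k]$, and let $g=R-\sum_im_i$. If $g\le0$, then $S_J\ge R$ always. Otherwise put
$$P_i=\min\{(X_i-m_i)^+,g\},$$
and define $P_i^*$ from $X_i^*$ in the same way. Since $\|X\|_1=R$, we always have $\sum_iP_i\ge g$. The independent variables $P_i^*/g\in[0,1]$ thus have total mean at least $1$. By integrality and Lemma 5,
$$\Pr(S_J\ge R)\ge\Pr\Big(\sum_iP_i^*>g-1\Big)\ge1-e^{-1/g}\ge\frac1{2g}.$$

It remains to show that $g=O_\gamma(\Lambda^2)$. Let $X'$ be an independent copy of $X^*$, and let $D_i=X_i^*-X_i'$. By integrality,
$$D_i^2\ge|D_i|\ge P_i^*\,\mathbb 1[X_i'\le m_i].$$
The variables on the right are independent, lie in $[0,g]$, and have total mean at least $\gamma g$. By Lemma 5, $\sum_iD_i^2>\gamma g/2$ with probability at least $1-e^{-\gamma/2}$.

The $D_i$ are independent and symmetric. Khintchine's inequality, applied conditionally on their absolute values, gives
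$$4A=2\,\mathbb E|Z|\ \ge\ \mathbb E\Big|\sum_iD_i\Big|\ \ge\ \frac1{\sqrt3}\,\mathbb E\Big(\sum_iD_i^2\Big)^{1/2}\ \ge\ (1-e^{-\gamma/2})\sqrt{\gamma g/6}.$$
Since $A\le\Lambda$, we get $g=O_\gamma(\Lambda^2)$. $\square$

## D Proofs for the Infinite Horizon

*Proof of Theorem 8(a).* We may assume $\varepsilon<\rho_0$. Solve the program of Algorithm 1 for the target of Theorem 3, with
$$T=\Big\lceil \frac{n}{\varepsilon\kappa(1-\beta)^2}\Big\rceil.$$
Its value is at most $\mathrm{OPT}$. Put $y_i(j)=\sum_v\nu_{i,j}(v)\min(v,R)$, so that $\sum_iy_i(j)\ge\rho_0R$ for every $j\le T$.

Each arm independently draws $U_i$ uniformly from $[T]$. In step $t$, its clock shows $t$ if $t\le U_i$, and $1+((t-U_i-1)\bmod T)$ otherwise. When the clock shows $j$, the arm uses the rule that Algorithm 1 prescribes for step $j$.

Up to step $U_i$, the state has its planned law. Each step under a common rule contracts total variation distance by a factor $1-\kappa$. So when the clock shows $j$ after a restart, the law of the state is within $(1-\kappa)^{j-1}$ of the planned law for step $j$. The expected truncated reward is then at least $y_i(j)-R(1-\kappa)^{j-1}$.

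For fixed $t$ and $j$, at most one value $U_i<t$ makes the clock show $j$. Moreover, all clocks have the same distribution. The total expected truncated reward in any step is therefore at least
$$\rho_0R-\frac{nR}{\kappa T}\ge(\rho_0-\varepsilon)R.$$
The arms are independent, so Lemma 5 gives the stated success probability.

The steps before the restarts cost at most the value of the program in expectation. The later steps of arm $i$ cost at most
$$\frac{c_{\max}\,\mathbb E\beta^{U_i}}{1-\beta}\le\frac{c_{\max}}{T(1-\beta)^2}.$$
The sum of these terms over all arms is at most $\varepsilon c_{\max}$. $\square$

*Proof of Theorem 8(b).* We combine the prime-length cycles of [SM73] with a pruning argument in the style of [Sel79].

Let $K=\lceil4/\rho\rceil$, and let $\psi_0,\dots,\psi_{K-1}$ be CNF formulas with at most three literals per clause. We show how to discard one formula so that, with high probability, a list that contained a satisfiable formula still contains one. Only the case of exactly one satisfiable formula needs care.

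Give the variables distinct primes $p_1,p_2,\ldots>K$ of polynomial size. Step $t$ encodes the index $t\bmod K$ and the assignment in which variable $l$ is true exactly when $p_l$ divides $t$. By the Chinese remainder theorem, every pair of an index and an assignment occurs infinitely often.

For each clause of $\psi_j$, create an arm that ignores its actions. It pays $1$ exactly when the index is $j$ and the clause is false. A cycle whose length is $K$ times a product of at most three of the primes suffices.

Add a selector arm. In the first $K$ steps it pays $1$ and counts its active steps modulo $K$, ending with a count $J$. Afterwards it pays $1$ exactly when the index equals $J$.

Suppose $\psi_j$ is the only satisfiable formula. Choosing $J=j$ ensures $W_t\ge1$ forever, so the assumed algorithm applies. In a step $t>K$ that encodes $j$ and a satisfying assignment of $\psi_j$, only the selector can pay. The returned policy must therefore have $\Pr(J=j)\ge\rho$.

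Simulate the first $K$ steps of this policy polynomially many times, and discard the formula whose index is chosen least often. That index has frequency at most $\rho/4$, so it equals $j$ with exponentially small probability. If the algorithm or policy exceeds its time bound or gives invalid output, discard any formula.

To decide a 3-CNF formula, start with a list containing only that formula. For each variable in turn, replace every formula by its two restrictions, and then prune the list to fewer than $K$ formulas. With high probability, the final list contains a true formula exactly when the input is satisfiable. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$
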